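# Short Proofs of the Factor-Two Stochasticity Gap under Symmetric Right Hand Side Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Goyal proved that the optimal static robust cost of a two-stage problem is at most twice the optimal stochastic cost. Their theorem assumes non-negative costs and decisions, continuous second-stage variables, and a random right hand side that lies in a symmetric subset of the non-negative orthant and has mean at least the center of that set. We prove the theorem, under the same assumptions, with one chain of inequalities. The proof needs no geometric lemma, no optimal solution and no analysis of the central scenario. When the probability measure is also symmetric, an equally short argument that adds the decisions of two opposite scenarios gives the factor two even with integer second-stage variables. An example shows that this extension fails under the condition on the mean alone.

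*Key words:* robust optimization; stochastic optimization; stochasticity gap; integer recourse

*MSC2000 Subject Classification:* Primary: 90C15, 90C47

---

## 1. Introduction

A two-stage stochastic solution may adjust its second-stage decision to the observed data, and is charged its expected cost. A static robust solution must serve all scenarios with one decision. The ratio of the robust optimum to the stochastic optimum is called the *stochasticity gap*. The main theorem of Bertsimas and Goyal [1, Theorem 2.1] bounds it by two, under the assumptions recalled in Theorem 2.1 below.

The proof in [1] is built around the scenario at the center of the uncertainty set. It studies the bounding hypercube of the set and doubles the decision that an optimal policy takes at the center. It then bounds the cost of that decision by comparing it with the mean decision.

Bertsimas, Goyal and Sun [2] extend the bound to convex compact sets, in terms of a measure of their symmetry, and to multistage problems. Bertsimas et al. [3] rescale solutions in a related way to compare static and adaptive problems under coupled uncertainty. The fact that replacing a random right hand side by its mean gives a lower bound for a stochastic linear program goes back to Madansky [5].

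In this paper, we show that the central scenario can be left out of the argument.

### 1.1 Models

Let $A\in\mathbb R^{m\times n_1}$, $B\in\mathbb R^{m\times n_2}$, $c\in\mathbb R_+^{n_1}$ and $d\in\mathbb R_+^{n_2}$, and let

$$X=\mathbb R_+^{n_1-p_1}\times\mathbb Z_+^{p_1},\qquad Y=\mathbb R_+^{n_2-p_2}\times\mathbb Z_+^{p_2}.$$

Let $\mu$ be a probability measure on a set $\Omega$ of scenarios, and let $b:\Omega\to\mathbb R_+^m$ be measurable. The uncertainty set is $\mathcal U=\{b(\omega)\mid\omega\in\Omega\}\subset\mathbb R_+^m$. The stochastic problem $\Pi_{Stoch}(b)$ is

$$z_{Stoch}(b)=\inf\big\{c^Tx+\mathbb E_\mu[d^Ty(\omega)]\ \big|\ x\in X,\ \ y(\omega)\in Y,\ \ Ax+By(\omega)\ge b(\omega)\ \ \forall\omega\in\Omega\big\}, \tag{1.1}$$

and the robust problem $\Pi_{Rob}(b)$ is

$$z_{Rob}(b)=\inf\big\{c^Tx+d^Ty\ \big|\ x\in X,\ \ y\in Y,\ \ Ax+By\ge u\ \ \forall u\in\mathcal U\big\}. \tag{1.2}$$

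An infeasible problem has value $+\infty$. Policies $y(\cdot)$ are measurable and have a finite mean, as is implicit in [1]. Section 2.2 shows that the finite mean can be dispensed with.

**DEFINITION 1.1** *The set $\mathcal U$ is symmetric with center $b^0\in\mathcal U$ if $2b^0-u\in\mathcal U$ for all $u\in\mathcal U$.*

**DEFINITION 1.2** *Let $\mathcal U$ be symmetric with center $b^0$, and identify each scenario with its right hand side, so that $\Omega=\mathcal U$. The measure $\mu$ is symmetric if it is invariant under $u\mapsto 2b^0-u$.*

### 1.2 Our Contributions

**Continuous second stage.** We prove the main theorem of [1] in full by checking that twice the mean of any feasible solution is robust feasible. This removes three parts of the original proof.

(i) *The bounding hypercube* [1, Lemma 2.3]. All that is needed is that the reflection of a point of $\mathcal U$ is non-negative.

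(ii) *The comparison with the central scenario* [1, (2.12)]. That step needs the policy to be optimal at the center. Optimality in expectation does not ensure this when the center has probability zero, so the policy must first be adjusted there. We never single out its value at the center.

(iii) *The use of an optimal solution.* We transform every feasible solution, and its cost exactly doubles.

The gain comes from discarding steps, and the steps that remain are not new. Doubling, the inequality $u\le 2b^0$ and the averaging of constraints all occur in [1]. As we recall it (we have not rechecked the text), the two-stage proof in [2] also passes through the central scenario, while its multistage construction scales conditional means of a policy. We therefore claim no priority for scaling a mean. Compared with [2], the proof here also does without a measure of symmetry, convexity and compactness.

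**Integer second stage.** For symmetric measures, the case highlighted in the abstract of [1], we give a second proof that does not average decisions at all. It adds the decisions of two opposite scenarios, and so it removes the hypothesis $p_2=0$ made in [1]. The pairing is that of antithetic variates [4], and closure under addition is a standard tool in integer programming. We know of no earlier use of this argument for the stochasticity gap. Table 1 collects the bounds.

| Assumption on $\mu$ | $p_2=0$ | Arbitrary $p_2$ |
|---|---|---|
| Symmetric | $2$ ([1]) | $2$ (Theorem 3.1) |
| $\mathbb E_\mu[b(\omega)]\ge b^0$ | $2$ ([1]; Theorem 2.1) | Can be at least $\log_2(m+1)$ (Theorem 3.2) |

Table 1: Stochasticity gap in the model of Section 1.1 when $\mathcal U\subset\mathbb R^m_+$ is symmetric with center $b^0$. Each bound of two is tight.

**Outline.** Section 2 proves the main theorem and its variants. Section 3 treats integer second-stage variables.

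## 2. Stochasticity Gap with a Continuous Second Stage

### 2.1 Symmetric Uncertainty Sets

In this section, we prove the main theorem. Integer variables are allowed in the first stage, and $\mathcal U$ need not be convex or closed.

**THEOREM 2.1** (Bertsimas and Goyal [1]) *Suppose that $p_2=0$, that $\mathcal U\subset\mathbb R_+^m$ is symmetric with center $b^0$, and that*

$$\mathbb E_\mu[b(\omega)]\ge b^0. \tag{2.1}$$

*Then $z_{Rob}(b)\le 2\cdot z_{Stoch}(b)$.*

PROOF. Let $(x,y(\cdot))$ be feasible for $\Pi_{Stoch}(b)$, and let $\bar y=\mathbb E_\mu[y(\omega)]$. For every $u\in\mathcal U$,

$$A(2x)+B(2\bar y)\;=\;2\,\mathbb E_\mu[Ax+By(\omega)]\;\ge\;2\,\mathbb E_\mu[b(\omega)]\;\ge\;2b^0\;\ge\;u, \tag{2.2}$$

where the last inequality holds because $2b^0-u\in\mathcal U\subset\mathbb R^m_+$. Since $2x\in X$ and $2\bar y\in\mathbb R_+^{n_2}=Y$, the pair $(2x,2\bar y)$ is feasible for $\Pi_{Rob}(b)$. Its cost is $2\,(c^Tx+\mathbb E_\mu[d^Ty(\omega)])$. Take the infimum over $(x,y(\cdot))$. $\square$

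The proof is complete at this point, and nothing below is needed for it. It uses symmetry only to obtain $u\le 2\,\mathbb E_\mu[b(\omega)]$, so it also gives the following.

**COROLLARY 2.1** *Suppose that $p_2=0$, that $\mathbb E_\mu[b(\omega)]$ is finite, and that for some $\tau>0$ every $u\in\mathcal U$ satisfies $u\le\tau\,\mathbb E_\mu[b(\omega)]$. Then $z_{Rob}(b)\le\lceil\tau\rceil\cdot z_{Stoch}(b)$.*

PROOF. Use $\lceil\tau\rceil\cdot(x,\bar y)$ in place of $(2x,2\bar y)$. It lies in $X\times Y$, and its left hand side is at least $\lceil\tau\rceil\,\mathbb E_\mu[b(\omega)]\ge u$ for all $u\in\mathcal U$. $\square$

This contains the other upper bounds on the stochasticity gap in [1].

- Suppose that $\mathcal U$ lies in a symmetric subset of $\mathbb R_+^m$ with center $b^0$ and that (2.1) holds. Then $\tau=2$ is admissible, which gives [1, Theorem 2.7].
- Suppose that $\mathcal U$ is symmetric, that $\mathbb E_\mu[b(\omega)]\ge\delta b^0$ for some $\delta>0$, and that for some $\rho\ge0$ we have $v\ge\rho u$ for all $u,v\in\mathcal U$. Taking $v=2b^0-u$ gives $(1+\rho)u\le2b^0$, so $\tau=2/(\delta(1+\rho))$ is admissible. This gives [1, Theorems 2.2 and 2.3], without their hypothesis that $\delta b^0\in\mathcal U$.

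### 2.2 Policies without a Finite Mean

If some $d_j$ is zero, a measurable policy can have finite expected cost and an infinite mean. The proof in [1] does not consider such policies. We check that Theorem 2.1 and Corollary 2.1 remain true if (1.1) admits them.

We use Farkas' lemma in the following form [6, Chapter 7]: the system $Mv\ge h$, $v\ge0$ is solvable if and only if $\pi^Th\le0$ for every $\pi\ge0$ with $\pi^TM\le0$.

Given a feasible solution of finite expected cost, let

$$M=\begin{pmatrix}B\\-d^T\end{pmatrix},\qquad h(\omega)=\begin{pmatrix}b(\omega)-Ax\\-d^Ty(\omega)\end{pmatrix}.$$

Under the hypotheses of either result $b$ is bounded, so $h$ has a finite mean. For each $\omega$, the vector $y(\omega)$ solves the system with right hand side $h(\omega)$. Hence every $h(\omega)$ satisfies the linear inequalities in Farkas' lemma, and so does $\mathbb E_\mu[h(\omega)]$. There is therefore a vector $\bar y\ge0$ with

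$$Ax+B\bar y\ge\mathbb E_\mu[b(\omega)],\qquad d^T\bar y\le\mathbb E_\mu[d^Ty(\omega)].$$

These are the only properties of $\bar y$ needed in Section 2.1.

## 3. Stochasticity Gap with an Integer Second Stage

The mean of an integer policy need not be integral, but the sum of two of its values is. In this section, we show that such a sum is enough when $\mu$ is symmetric, and that (2.1) alone gives no constant bound.

### 3.1 Symmetric Measures

**THEOREM 3.1** *Suppose that $\mathcal U\subset\mathbb R_+^m$ and $\mu$ are both symmetric. Then, for all $p_1$ and $p_2$,*

$$z_{Rob}(b)\le2\cdot z_{Stoch}(b).$$

PROOF. Let $(x,y(\cdot))$ be feasible for $\Pi_{Stoch}(b)$. For $v\in\mathcal U$, write $v'=2b^0-v\in\mathcal U$. Adding the constraints of scenarios $v$ and $v'$ gives

$$A(2x)+B\big(y(v)+y(v')\big)\;\ge\;v+v'\;=\;u+u'\;\ge\;u,\qquad\forall u\in\mathcal U.$$

Since $X$ and $Y$ are closed under addition, $(2x,\,y(v)+y(v'))$ is feasible for $\Pi_{Rob}(b)$. Thus

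$$z_{Rob}(b)\le\big(c^Tx+d^Ty(v)\big)+\big(c^Tx+d^Ty(v')\big),\qquad\forall v\in\mathcal U.$$

When $v$ has distribution $\mu$, so does $v'$. Take expectations, and then the infimum over $(x,y(\cdot))$. $\square$

Only the non-negative scalar cost is integrated here, so the policy need not have a finite mean.

The factor two cannot be lowered. Take $n_1=0$, $m=n_2=1$, $B=d=1$, and let $\mu$ be uniform on $\mathcal U=\{0,1,2\}$. Then $z_{Rob}(b)=2$ and $z_{Stoch}(b)=1$, whether or not $y$ is required to be an integer.

### 3.2 A Large Gap Example for Non-Symmetric Measures

The next example shows that Theorems 2.1 and 3.1 cannot be merged: the hypothesis $p_2=0$ is needed under (2.1). Its matrix is the standard integrality gap example for set cover [7, Chapter 13]. We write $e$ for a vector of ones.

**THEOREM 3.2** *For every integer $k\ge1$, there is an instance with $m=2^k-1$, $\mathcal U=[0,1]^m$, $\mathbb E_\mu[b(\omega)]=b^0$ and $p_2=n_2$ such that*

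$$z_{Stoch}(b)\le1,\qquad z_{Rob}(b)\ge k=\log_2(m+1).$$

PROOF. Let $n_1=0$ and $d=e$. Index the rows of $B$ by the non-zero vectors $\alpha\in\mathbb F_2^k$ and the columns by all vectors $\beta\in\mathbb F_2^k$. Set $B_{\alpha\beta}=1$ if $\alpha\cdot\beta=1$ in $\mathbb F_2$, and $B_{\alpha\beta}=0$ otherwise. Let $\Omega=\mathcal U$, and let $\mu$ be uniform on the columns of $B$, which are distinct. Half of the entries of each row are ones, so $\mathbb E_\mu[b(\omega)]=e/2=b^0$.

If the right hand side is column $\beta$, let $y$ be the unit vector indexed by $\beta$. In every other scenario, let $y=e$. This policy is feasible and costs one almost surely, so $z_{Stoch}(b)\le1$.

A robust solution satisfies $By\ge e$. The vectors $\beta$ with $y_\beta>0$ must then span $\mathbb F_2^k$, since otherwise some $\alpha\ne0$ is orthogonal to all of them and $(By)_\alpha=0$. So $y$ has at least $k$ positive integer entries, and $z_{Rob}(b)\ge k$. $\square$

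## 4. Conclusions

For a symmetric uncertainty set in the non-negative orthant, a solution that covers twice the center covers every scenario. Such a solution can be read off from any feasible two-stage policy. If the second stage is continuous and the mean right hand side is at least the center, one doubles the mean decision, which proves the main theorem of [1]. If the measure is symmetric, one can instead add the decisions of two opposite scenarios, which also preserves integrality in the second stage.

## References

[1] D. Bertsimas and V. Goyal. On the power of robust solutions in two-stage stochastic and adaptive optimization problems. *Mathematics of Operations Research*, 35(2):284–305, 2010. Statement numbers refer to the authors' manuscript version.

[2] D. Bertsimas, V. Goyal, and X. A. Sun. A geometric characterization of the power of finite adaptability in multistage stochastic and adaptive optimization. *Mathematics of Operations Research*, 36(1):24–54, 2011.

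[3] D. Bertsimas, L. Na, B. Stellato, and I. Wang. The benefit of uncertainty coupling in robust and adaptive robust optimization. arXiv:2302.10369, 2023.

[4] J. M. Hammersley and K. W. Morton. A new Monte Carlo technique: antithetic variates. *Proceedings of the Cambridge Philosophical Society*, 52(3):449–475, 1956.

[5] A. Madansky. Inequalities for stochastic linear programming problems. *Management Science*, 6(2):197–204, 1960.

[6] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[7] V. V. Vazirani. *Approximation Algorithms*. Springer, 2001.
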